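\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\Re}{\mathbb{R}}

\title{\LARGE\bf On the tightness of interval-valued estimators\\ built from one Luenberger observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the exact error interval of a Luenberger observer with the worst-case interval of the set-membership estimator, which no estimator can improve. Consider a linear time-varying system with $n$ states and positive bounds on the initial error and sensor noise, and prescribe instants $t_k\uparrow\infty$. We prove that one gain, chosen offline, loses at most a factor $4\min\{n,\sqrt{n\ln(k+1)}\}$ at $t_k$, for all $k$ and all linear functions of the state. For controllable and detectable time-invariant systems with constant bounds, a constant gain loses at most $3n$ in steady state, and at most $\sqrt n$ times a logarithmic conditioning factor. A loss of order $\sqrt n$ is unavoidable in general. The logarithms cannot be dropped: on some stiff systems every gain loses order $n^{2/3}/\ln n$.
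\end{abstract}

\section{Introduction}
An interval-valued estimator returns guaranteed bounds on the state of a system whose disturbances are known only through their amplitudes. The best such bounds come from the set of all states consistent with the measurements \cite{Wit,ST}, which in general has no finite description. Practical designs therefore run a Luenberger observer and enclose its error, using positive systems \cite{Gouze,MB} or ellipsoids \cite{BR,ANP}.

Bako and Andrieu \cite{BA} removed all conservatism from the enclosing step by giving the tightest interval for a prescribed gain. The choice of the gain remains. They suggest optimizing it and, in discrete time, they intersect the intervals over all stabilizing gains \cite{BA2}. Gains have also been optimized within the class of positive observers \cite{Rami,BK}. These results do not say how far the best observer is from the best \emph{estimator}, which may be nonlinear and have unlimited memory.

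The usual gains offer no guarantee. The Metzler design of \cite[Sec.~IV]{BA} is infeasible for a double integrator with measured position. For $\dot x=0$, $y=x+v$, $|x(0)|\le1$, $|v|\le p$, the Kalman--Bucy filter that takes the squared bounds as covariances has error radius $(1+p)/2$ at time $p^2$, although ignoring $y$ gives radius $1$.

This paper shows that a good gain exists. Losses are measured against the worst-case width of the set-membership estimator, in all directions at once.
\begin{itemize}
\item For every Linear Time-Varying (LTV) system with positive initial and sensor bounds, one gain loses at most $4\min\{n,\sqrt{n\ln(k+1)}\}$ at the $k$-th of any prescribed sequence of instants (Theorem~\ref{thm:ltv}). The gain depends on the whole model, but not on the measurements.
\item For controllable and detectable Linear Time-Invariant (LTI) systems with constant bounds, one constant gain loses at most $\min\{3n,5\sqrt{n\ln(12m\kappa)}\}$ in steady state (Theorem~\ref{thm:lti}). Here $m$ counts the noise channels and $\kappa$ measures the spread of the time scales.
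\item A loss of $\sqrt{n/8}$ is unavoidable already for $k=1$ and $\kappa=1$ (Proposition~\ref{prop:sqrt}). On some stable LTI systems every gain, even a time-varying one, loses order $n^{2/3}/\ln n$ (Theorem~\ref{thm:lower}).
\end{itemize}
The upper bounds are thus optimal up to the square root of a logarithm, and that factor cannot be replaced by a constant. For bounds that depend on $n$ alone, we place the optimal exponent in $[2/3,1]$ but do not determine it.

The closest earlier results are the following. For one scalar function of the state, a linear estimator of unrestricted order is worst-case optimal \cite{Vou,ST}. Matasov \cite{Mat} bounds the loss of Kalman-type filters by duality, instance by instance. Boyd and Doyle \cite{BD} bound the peak gain of a system of order $n$ by $2n+1$ times its $H_\infty$ norm; see also \cite{GCP}. Together with $H_\infty$ filtering \cite{NK}, this gives a loss $O(n)$ for one scalar function of the state of an LTI system with a fixed number of channels. We use both ideas. At a single instant, $\sqrt n$ is the classical order of projection constants \cite{KS}. Factors $\sqrt{n\log(\cdot)}$ appear in streaming approximation of polytopes \cite{MMO,WY}, where there is no dynamics and the logarithm involves a condition number. The difficulty here is that the same $n$ numbers must serve as the estimate in every direction and as the only memory for all later instants.

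\textbf{Outline.} Section~\ref{sec:pre} defines the loss of a gain. Sections~\ref{sec:ltv} and~\ref{sec:lti} construct time-varying and constant gains. Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:con} lists what remains open.

\textbf{Notations.} Absolute values and the symbol $\le$ act entrywise, while $\preceq$ is the semidefinite order. For vectors, $\|\cdot\|_p$ is the $p$-norm and $\|\cdot\|=\|\cdot\|_2$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The $e_i$ are the canonical basis vectors. All signals are measurable, and their bounds hold almost everywhere.

\section{Preliminaries}\label{sec:pre}
\subsection{Estimation problem settings}
We study the system
\begin{equation}\label{eq:sys}
\dot x=A(t)x+B(t)w,\qquad y=C(t)x+v,\qquad t\ge0,
\end{equation}
with $x\in\Re^n$, $w\in\Re^{n_w}$, $v\in\Re^{n_y}$, and put $m=n_w+n_y$.

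\begin{assumption}\label{as}
The quantities $x(0)$, $w(t)$, $v(t)$ lie in known intervals with radii $p_0>0$, $p_w(t)\ge0$, $p_v(t)>0$. The matrices $A,B,C$, the centers, the radii and the reciprocals of the entries of $p_v$ are locally bounded.
\end{assumption}

Subtract the response to the centers, absorb $p_w$ into $B$, and rescale the entries of $x$ and $y$. We may then assume, as we do throughout, that
\begin{equation}\label{eq:unit}
\|x(0)\|_\infty\le1,\quad\|w(t)\|_\infty\le1,\quad\|v(t)\|_\infty\le1 .
\end{equation}
A \emph{gain} is a locally bounded matrix function $L$. It defines the observer
\[
\dot{\hat x}=A\hat x+L(y-C\hat x),\qquad\hat x(0)=0 .
\]
Let $\Phi$ be the transition matrix of $F=A-LC$, and let $G=[B\ \ -L]$. By \cite[Lemma~1]{BA}, the largest possible value of $|\xi^\top(x(t)-\hat x(t))|$ is
\begin{multline}\label{eq:pL}
p_L(t,\xi)=\|\Phi(t,0)^\top\xi\|_1\\+\int_0^t\|G(s)^\top\Phi(t,s)^\top\xi\|_1\,ds .
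\end{multline}
The interval estimate of $\xi^\top x(t)$ is $\xi^\top\hat x(t)\pm p_L(t,\xi)$. The choices $\xi=e_i$ give the usual box.

Let $K(t)$ be the set of values $x(t)$ over all trajectories that satisfy \eqref{eq:unit} and $y=0$ on $[0,t]$. Put
\[
p^\star(t,\xi)=\sup\{\xi^\top x:\ x\in K(t)\}.
\]
The set $K(t)$ is bounded, convex and symmetric. It contains the free responses to all small initial states, so $p^\star(t,\cdot)$ is a norm. Since $y=0$ gives $\hat x=0$, we have $p^\star\le p_L$ for every gain.

\begin{definition}
A gain $L$ is \emph{$\gamma$-tight at time $t$} if $p_L(t,\xi)\le\gamma\,p^\star(t,\xi)$ for all $\xi\in\Re^n$.
\end{definition}

\subsection{Preliminary material}
The following standard observation explains the benchmark $p^\star$.

\begin{prop}
For any record $y$, the values of $\xi^\top x(t)$ consistent with $y$ form an interval of radius at most $p^\star(t,\xi)$, with equality for $y=0$. If $L$ is $\gamma$-tight at $t$, then for any admissible record its interval lies in the tightest interval associated with radii $1+2\gamma$ in \eqref{eq:unit}.
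\end{prop}
\begin{proof}
Half the difference of two trajectories with the same output satisfies \eqref{eq:unit} and has zero output. This gives the first claim. For the second, the observer's interval lies in $\xi^\top x(t)\pm2\gamma p^\star(t,\xi)$. Every point of $x(t)+2\gamma K(t)$ is consistent with $y$ under the enlarged radii.
\end{proof}

Hence $p^\star$ is the least worst-case radius of any interval-valued estimator. We will first bound the loss on average, and then remove the average with Nash's fixed-point map \cite{Nash}.

\begin{lem}\label{lem:fix}
Let $f_1,\dots,f_r$ be continuous on the simplex of probability vectors $\pi\in\Re^r$. If $\sum_q\pi_qf_q(\pi)\le c$ for all $\pi$, then some $\pi$ satisfies $f_q(\pi)\le c$ for all $q$.
\end{lem}
\begin{proof}
Put $h_q=\max\{f_q-c,0\}$ and $h=\sum_qh_q$. By Brouwer's theorem, the map $\pi_q\mapsto(\pi_q+h_q)/(1+h)$ has a fixed point, at which $h_q=h\pi_q$. If $h>0$ there, then $f_q>c$ whenever $\pi_q>0$, against the hypothesis.
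\end{proof}

\section{Closed-loop interval estimator for LTV systems}\label{sec:ltv}
\subsection{The main result}
\begin{thm}\label{thm:ltv}
Let Assumption~\ref{as} hold and let $0<t_1<t_2<\cdots$ tend to infinity. There is a gain $L$ which, for every $k\ge1$, is $4\gamma_k$-tight at $t_k$, where
\[
\gamma_k=\min\big\{n,\ \sqrt{n\ln(k+1)}\big\}.
\]
\end{thm}
No stability or observability is assumed. The factor does not depend on the number of sensors, the variation of the bounds, or the spacing of the instants. Nothing is claimed between the instants.

We first work on a finite horizon $[0,t_N]$. Each pair $(t_k,\xi)$ selects its own weights on the disturbances. We mix these weights in one Riccati equation, bound the average radius of the resulting gain, and let Lemma~\ref{lem:fix} choose the mixture.

\subsection{From amplitude bounds to a Riccati equation}
A \emph{weight} consists of a diagonal matrix $S_0\succeq0$ of order $n$ and a bounded diagonal function $S(s)=\diag(S_w(s),S_v(s))\succeq0$ of order $m$. Its \emph{mass} is $\tr S_0+\int\tr S(s)\,ds$. For a solution of $\dot x=Ax+Bw$, put
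\[
J_t=x(0)^\top S_0x(0)+\int_0^t\big(w^\top S_ww+x^\top C^\top S_vCx\big)ds .
\]

\begin{lem}\label{lem:weight}
If $p^\star(t,\xi)<1$, there is a weight on $[0,t]$ of mass at most $1$ such that $(\xi^\top x(t))^2\le J_t$ for every $x(0)$ and every bounded $w$.
\end{lem}
\begin{proof}
For $d=(x(0),w,v)$ satisfying \eqref{eq:unit} and bounded $u$, let
\[
f(d,u)=\xi^\top x(t)-\int_0^tu^\top(Cx+v)\,ds .
\]
If $\dot\lambda=-A^\top\lambda+C^\top u$ and $\lambda(t)=\xi$, then
\begin{equation}\label{eq:adj}
\xi^\top x(t)=\lambda(0)^\top x(0)+\int_0^t(\lambda^\top Bw+u^\top Cx)\,ds .
\end{equation}
Thus $f$ is weak-$*$ continuous in $d$, which ranges over a weak-$*$ compact convex set. It is also continuous in $u$ and affine in each variable. The minimax theorem \cite{Sion} gives
\[
\inf_u\max_df=\max_d\inf_uf=p^\star(t,\xi)<1 .
\]
So for some $u$,
\[
\max_df=\|\lambda(0)\|_1+\int_0^t\big(\|B^\top\lambda\|_1+\|u\|_1\big)ds<1 .
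\]
Take $S_0=\diag|\lambda(0)|$, $S_w=\diag|B^\top\lambda|$, $S_v=\diag|u|$, and apply the Cauchy--Schwarz inequality to \eqref{eq:adj}.
\end{proof}

Fix finitely many pairs $(\tau_q,\xi_q)$ with $\tau_q=t_{k_q}$, $k_q\le N$, and $p^\star(\tau_q,\xi_q)<1$. Let $(S_0^q,S^q)$ be their weights, extended by zero to $[0,t_N]$. For a probability vector $\pi$, set
\[
S_0=\eta I+\sum_q\pi_qS_0^q,\qquad S=\eta I+\sum_q\pi_qS^q,
\]
where $\eta=0.01/(n+mt_N)$. Define a left-continuous function $P$ by $P(0)=S_0$ and
\begin{equation}\label{eq:ric}
\begin{aligned}
&\dot P=-A^\top P-PA-PBS_w^{-1}B^\top P+C^\top S_vC,\\
&P(t_k^+)=P(t_k)-\sum_{q:\,k_q=k}\pi_q\xi_q\xi_q^\top .
\end{aligned}
\end{equation}
This is an $H_\infty$ filtering equation \cite{NK} with performance outputs at discrete instants. We take
\begin{equation}\label{eq:gain}
L=P^{-1}C^\top S_v .
\end{equation}
Let $\nu$ be the measure on $[0,t_N]$ with an atom $\tr S_0$ at $0$ and density $\tr S(s)$ for $s>0$. Its mass $\bar\nu$ is at most $1.01$. Put
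\[
\Gamma(0)=\frac{S_0^{-1/2}}{\sqrt{\tr S_0}},\qquad
\Gamma(s)=\frac{G(s)S(s)^{-1/2}}{\sqrt{\tr S(s)}}\quad(s>0).
\]

\begin{lem}\label{lem:ric}
The solution of \eqref{eq:ric} exists and is positive definite up to $t_N^+$. Each $p_L(\tau_q,\xi_q)$ is continuous in $\pi$. For all $\tau\in[0,t_N]$,
\begin{align}
\int_{[0,\tau]}\Phi(\tau,s)\Gamma\Gamma^\top\Phi(\tau,s)^\top d\nu(s)&\preceq P(\tau)^{-1},\label{eq:W}\\
\sum_{\tau_q\ge\tau}\pi_q\Phi(\tau_q,\tau)^\top\xi_q\xi_q^\top\Phi(\tau_q,\tau)&\preceq P(\tau).\label{eq:O}
\end{align}
\end{lem}
\begin{proof}
Between two instants, $X=P^{-1}$ obeys the Kalman--Bucy Riccati equation, whose solution exists and stays positive definite if it starts so. It remains to check the jumps.

Suppose $P\succ0$ on $[0,t_k]$. For $z\ne0$, integrate $\dot x=Ax+Bw$ backward from $x(t_k)=z$ with $w=S_w^{-1}B^\top Px$. Between jumps, the derivative of $x^\top Px$ equals the integrand of $J$. By Lemma~\ref{lem:weight},
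\begin{align*}
z^\top P(t_k^+)z&=J_{t_k}-\sum_{\tau_q\le t_k}\pi_q\big(\xi_q^\top x(\tau_q)\big)^2\\
&\ge\eta\|x(0)\|^2>0 .
\end{align*}
Existence follows by induction. Continuity follows from the continuous dependence of solutions on parameters.

With the gain \eqref{eq:gain}, the differential equation reads
\[
\dot X=FX+XF^\top+GS^{-1}G^\top .
\]
The jumps of $X$ are positive semidefinite, so variation of constants gives \eqref{eq:W}. The same equation gives $\dot P+F^\top P+PF\preceq0$. Along $\dot e=Fe$, the nonnegative quantity $e^\top Pe$ is therefore nonincreasing, and each $q$ lowers it by $\pi_q(\xi_q^\top e)^2$ at time $\tau_q$. This proves \eqref{eq:O}.
\end{proof}

\subsection{Two bounds on the average radius}
The first inequality below is a time-varying form of the bound of \cite{BD,GCP}.

\begin{lem}\label{lem:avg}
The radii $p_q=p_L(\tau_q,\xi_q)$ satisfy
\[
\sum_q\pi_qp_q\le(1+\bar\nu)n,\qquad
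\sum_q\frac{\pi_qp_q^2}{\ln(k_q+1)}\le\frac72\bar\nu n .
\]
\end{lem}
\begin{proof}
Let $g_q(s)=\|\Gamma(s)^\top\Phi(\tau_q,s)^\top\xi_q\|$. For diagonal $D\succ0$ we have $\|z\|_1\le\sqrt{\tr D}\,\|D^{-1/2}z\|$. Hence \eqref{eq:pL} gives
\begin{equation}\label{eq:pg}
p_q\le\int_{[0,\tau_q]}g_q\,d\nu .
\end{equation}
For a given $\tau$ and $s\le\tau\le\tau_q$, write $g_q(s)=\|\Psi(s)^\top\alpha_q\|$ with
\begin{align*}
\alpha_q&=P(\tau)^{-1/2}\Phi(\tau_q,\tau)^\top\xi_q,\\
\Psi(s)&=P(\tau)^{1/2}\Phi(\tau,s)\Gamma(s).
\end{align*}
By \eqref{eq:W} and \eqref{eq:O},
\begin{equation}\label{eq:cut}
\int_{[0,\tau]}\Psi\Psi^\top d\nu\preceq I_n,\qquad
\sum_{\tau_q\ge\tau}\pi_q\|\alpha_q\|^2\le n .
\end{equation}

\textit{First inequality:} Arrange the indices on $(0,1)$ in order of increasing $\tau_q$, giving $q$ an interval of length $\pi_q$. Let $q(a)$ be the index at position $a$. Let $s(b)$, $b\in(0,\bar\nu)$, be the nondecreasing map that carries Lebesgue measure to $\nu$. By \eqref{eq:pg},
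\[
\sum_q\pi_qp_q\le\iint_\Omega g_{q(a)}(s(b))\,da\,db,
\]
where $\Omega=\{(a,b):s(b)\le\tau_{q(a)}\}$.

Fix $c\in(0,1+\bar\nu)$ such that $I_c=\{a:(a,c-a)\in\Omega\}$ is nonempty. For $a,a'\in I_c$ and $a''=\min\{a,a'\}$, monotonicity gives
\[
s(c-a')\le s(c-a'')\le\tau_{q(a'')}\le\tau_{q(a)} .
\]
So the single time $\tau=\min_{a\in I_c}\tau_{q(a)}$ satisfies $s(c-a)\le\tau\le\tau_{q(a)}$ on all of $I_c$. With this $\tau$, Cauchy--Schwarz and \eqref{eq:cut} yield
\[
\int_{I_c}\!g_{q(a)}(s(c-a))\,da\le\int_{I_c}\!\|\alpha_{q(a)}\|\,\|\Psi(s(c-a))\|_F\,da\le n .
\]
Integrating over $c$ proves the claim.

\textit{Second inequality:} For every $\tau$, \eqref{eq:cut} gives
\[
\sum_{\tau_q\ge\tau}\pi_q\int_{[0,\tau]}g_q^2\,d\nu\le n .
\]
Let $\mu$ be $\nu$ plus an atom $\bar\nu/(k(k+2))$ at each $t_k$, $k\le N$. Its mass is at most $7\bar\nu/4$. Integration against $d\mu(\tau)$ gives
\begin{equation}\label{eq:mom}
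\sum_q\pi_q\int_{[0,\tau_q]}\mu([s,\tau_q])\,g_q(s)^2\,d\nu(s)\le\tfrac74\bar\nu n .
\end{equation}
The set of $s\le t_k$ with $\nu([s,t_k])\le b$ has $\nu$-measure at most $b$. Therefore
\[
\int_{[0,t_k]}\frac{d\nu(s)}{\mu([s,t_k])}\le\int_0^{\bar\nu}\frac{db}{b+\frac{\bar\nu}{k(k+2)}}=2\ln(k+1).
\]
Apply Cauchy--Schwarz to \eqref{eq:pg} with the weight $\mu([s,\tau_q])$ and use \eqref{eq:mom}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ltv}}
\textit{Finite horizon:} For each $k\le N$, choose finitely many vectors with $p^\star(t_k,\cdot)<1$ whose convex hull contains $\{p^\star(t_k,\cdot)\le0.99\}$. Use them as the pairs $(\tau_q,\xi_q)$. We have $1/\gamma_k\le1/n+1/\sqrt{n\ln(k+1)}$, so Lemma~\ref{lem:avg} gives, for every $\pi$,
\[
\sum_q\pi_q\,p_q/\gamma_{k_q}\le1+\bar\nu+\sqrt{3.5\,\bar\nu}\le3.9 .
\]
By Lemma~\ref{lem:fix}, some $\pi$ has $p_q\le3.9\gamma_{k_q}$ for all $q$. Since $p_L(t_k,\cdot)$ is a norm, its gain $L^N$ is $3.95\gamma_k$-tight at $t_k$ for all $k\le N$.

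\textit{Infinite horizon:} Put $t_0=0$ and $p_k^N=p_{L^N}(t_k,\cdot)$. Splitting \eqref{eq:pL} at $t_{k-1}$ gives
\begin{equation}\label{eq:rec}
p_k^N(\xi)=p_{k-1}^N(M_k^N\xi)+\zeta_k^N(\xi).
\end{equation}
Here $M_k^N=\Phi(t_k,t_{k-1})^\top$ and the seminorm $\zeta_k^N$ depend only on the gain on $(t_{k-1},t_k]$. For fixed $k$, the norms $p_k^N$ lie between two multiples of $p^\star(t_k,\cdot)$. Hence $M_k^N$ and $\zeta_k^N$ are bounded in $N$.

Along a diagonal subsequence, all the objects in \eqref{eq:rec} converge for every $k$, uniformly on bounded sets. Let the norm $\bar p_k$ be the limit of $p_k^N$. Pick $\delta_k>0$ with $\prod_k(1+\delta_k)\le1.01$, and $N_k\ge k$ such that
\[
\bar p_{k-1}(M_k^{N_k}\xi)+\zeta_k^{N_k}(\xi)\le(1+\delta_k)\bar p_k(\xi)\quad\forall\xi .
\]
Let $L=L^{N_k}$ on $(t_{k-1},t_k]$. This gain is locally bounded. By induction, $p_L(t_k,\cdot)\le1.01\,\bar p_k\le4\gamma_k\,p^\star(t_k,\cdot)$. \hfill$\square$

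\section{Closed-loop interval estimator for LTI systems}\label{sec:lti}
\subsection{A constant gain suffices}
Let $A,B,C$ be constant after the normalization \eqref{eq:unit}, with $(A,B)$ controllable and $(A,C)$ detectable. The equation
\[
AX+XA^\top+BB^\top-XC^\top CX=0
\]
then has a stabilizing solution $X\succ0$. We work in coordinates where $X=I$. The initial box becomes a bounded neighborhood of the origin, which is all we use about it. The matrix $F_0=A-C^\top C$ is Hurwitz and, with $G_0=[B\ \ C^\top]$,
\begin{equation}\label{eq:F0}
F_0+F_0^\top=-G_0G_0^\top,\qquad A+BB^\top=-F_0^\top .
\end{equation}
Define
\[
\beta=\|G_0\|^2,\quad H=\int_0^\infty e^{F_0^\top t}e^{F_0t}dt,\quad\kappa=\beta\|H\| .
\]
Thus $\kappa$ compares the slowest and fastest time scales of the Kalman filter. By \eqref{eq:F0}, $\|e^{F_0t}x\|^2\ge e^{-\beta t}\|x\|^2$, so $\kappa\ge1$. Write $p_\infty^\star(\xi)=\liminf_{t\to\infty}p^\star(t,\xi)$.

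\begin{thm}\label{thm:lti}
Under these assumptions there is a constant gain $L$ such that $A-LC$ is Hurwitz and, for all $\xi\in\Re^n$,
\[
\lim_{t\to\infty}p_L(t,\xi)\le\min\big\{3n,\ 5\sqrt{n\ln(12m\kappa)}\big\}\,p_\infty^\star(\xi).
\]
\end{thm}
For this gain, \cite[Prop.~1]{BA} realizes the radii $p_L(t,e_i)$ exactly in finite dimension. The result is a stable, finite-dimensional interval estimator with the stated guarantee.

\subsection{A systematic design method}
Let $\sigma(\xi)^2$ be the infimum of $\tr S$ over $P\succeq0$ and diagonal $S=\diag(S_w,S_v)\succeq0$ such that, for all $x,w$,
\begin{equation}\label{eq:lmi}
2x^\top P(Ax+Bw)+(\xi^\top x)^2\le d^\top Sd,
\end{equation}
where $d=(w,Cx)$. This is a semidefinite program.

\begin{lem}\label{lem:sdp}
The infimum is attained, $\sigma$ is a norm, and $\beta^{-1/2}\|\xi\|\le\sigma(\xi)\le p_\infty^\star(\xi)$.
\end{lem}
\begin{proof}
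The program is the Lagrange dual of maximizing $\xi^\top Y\xi$ subject to
\begin{gather*}
\begin{bmatrix}Y&U^\top\\U&V\end{bmatrix}\succeq0,\qquad V_{jj}\le1,\qquad(CYC^\top)_{jj}\le1,\\
AY+YA^\top+BU+U^\top B^\top\succeq0 .
\end{gather*}
By \eqref{eq:F0}, the point $Y=\varepsilon H$, $U=B^\top Y$, $V=B^\top YB+\varepsilon I$ is strictly feasible for small $\varepsilon>0$.

Take any strictly feasible point and apply $w=UY^{-1}x$. In backward time, $x^\top Y^{-1}x$ decreases to zero. On the ellipsoid $x^\top Y^{-1}x\le1$ we have $\|w\|_\infty\le1$ and $\|Cx\|_\infty\le1$. This ellipsoid therefore lies in $K(t)$ for large $t$, and $\xi^\top Y\xi\le p_\infty^\star(\xi)^2$. By density, the same holds at all feasible points. The bound is finite, since $p^\star\le p_L$ for $L=C^\top$.

Slater's theorem now gives attainment and $\sigma(\xi)=\sup(\xi^\top Y\xi)^{1/2}$, which is a seminorm. The feasible point $Y=I/\beta$, $U=B^\top/\beta$, $V=B^\top B/\beta$ gives the lower bound.
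\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lti}]
Since $Ax+Bw=F_0x+G_0d$, completing squares gives
\begin{align*}
2x^\top(Ax+Bw)&\le\|d\|^2,\\
2x^\top H(Ax+Bw)&\le-\tfrac12\|x\|^2+(2\kappa^2/\beta)\|d\|^2 .
\end{align*}
Choose finitely many $\xi_q$ with $\sigma(\xi_q)\le1$ whose convex hull contains $\{\sigma\le0.99\}$. Let $(P_q,S_q)$ be optimal in \eqref{eq:lmi} for $\xi_q$. For a probability vector $\pi$, put
\begin{gather*}
P=\frac1{2m}\Big(I+\frac{\beta H}{2\kappa^2}\Big)+\sum_q\pi_qP_q,\\
S=\frac Im+\sum_q\pi_qS_q,\quad\Xi=\sum_q\pi_q\xi_q\xi_q^\top,\quad\theta=\frac{16m\kappa^2}{\beta}.
\end{gather*}
Then $\tr S\le2$, and summing the inequalities gives
\begin{equation}\label{eq:diss}
2x^\top P(Ax+Bw)+x^\top\big(\Xi+\tfrac2\theta I\big)x\le d^\top Sd .
\end{equation}
Under $w=B^\top x$, solutions vanish as $t\to-\infty$ and satisfy $\frac{d}{dt}\|x\|^2=\|d\|^2$. Integrating \eqref{eq:diss} along them shows that $P\preceq2I$.

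Take $L=P^{-1}C^\top S_v$. Setting $w=S_w^{-1}B^\top Px$ in \eqref{eq:diss} gives
\begin{equation}\label{eq:brl}
F^\top P+PF+PGS^{-1}G^\top P+\Xi+P/\theta\preceq0 .
\end{equation}
So $F$ is Hurwitz, and $p_q=\lim_tp_L(t,\xi_q)$ is continuous in $\pi$. Let
\[
\alpha_q(a)=P^{-1/2}e^{F^\top a}\xi_q,\qquad\Psi(b)=P^{1/2}e^{Fb}GS^{-1/2}.
\]
The two Lyapunov inequalities contained in \eqref{eq:brl} give
\begin{equation}\label{eq:gram}
\int_0^\infty\Psi\Psi^\top db\preceq I,\qquad\sum_q\pi_q\int_0^\infty\|\alpha_q\|^2da\le n .
\end{equation}
The function $g_q(s)=\|S^{-1/2}G^\top e^{F^\top s}\xi_q\|$ satisfies $g_q(a+b)=\|\Psi(b)^\top\alpha_q(a)\|$ and $p_q\le\sqrt2\int_0^\infty g_q$. Taking $a=b=s/2$ and using Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:b1}
\sum_q\pi_qp_q\le2\sqrt2\,n .
\end{equation}

Integrating $g_q(a+b)^2$ over $a,b\ge0$ gives instead
\[
\sum_q\pi_q\int_0^\infty s\,g_q(s)^2ds\le n .
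\]
Put $E=2m\beta$. From \eqref{eq:brl}, \eqref{eq:gram}, $P\succeq I/(2m)$ and $\|\xi_q\|^2\le\beta$,
\[
\int_t^\infty g_q^2\,ds\le\|\alpha_q(t)\|^2\le Ee^{-t/\theta}.
\]
Thus $\int g_q^2\le E$ and $\int s^2g_q^2\le2E\theta^2$. The weight $\omega(s)=\max\{1/E,\,s,\,s^2/(2E\theta^2)\}$ then satisfies $\sum_q\pi_q\int\omega g_q^2\le n+2\le3n$. Since $E\theta=32m^2\kappa^2$,
\[
\int_0^\infty\frac{ds}{\omega(s)}=2+\ln(2E^2\theta^2)\le4\ln(12m\kappa).
\]
Cauchy--Schwarz now gives
\begin{equation}\label{eq:b2}
\sum_q\pi_qp_q\le\sqrt{24\,n\ln(12m\kappa)} .
\end{equation}
Apply Lemma~\ref{lem:fix} to the smaller of \eqref{eq:b1} and \eqref{eq:b2}. Passing to the convex hull costs a factor $1/0.99$, and Lemma~\ref{lem:sdp} completes the proof.
\end{proof}

\begin{rem}
No fixed point is needed if the objective is the volume of the box. Take $\xi_q=e_q/\sigma(e_q)$, with $e_q$ the original coordinate directions, and $\pi_q=1/n$. The gain is then explicit after $n$ semidefinite programs. By \eqref{eq:b1} and \eqref{eq:b2}, the arithmetic mean of the $n$ width ratios, and hence their geometric mean, obeys the bound of Theorem~\ref{thm:lti}.
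\end{rem}

\section{Limits on the tightness of a single observer}\label{sec:low}
Our examples are banks of first-order lags,
\begin{equation}\label{eq:lags}
\dot x=-\Lambda x+\Lambda w,\qquad y=Cx+v,
\end{equation}
with $\Lambda=\diag(a_1,\dots,a_n)\succ0$ and the bounds \eqref{eq:unit}. Let $\mathcal R$ be the set of rows of $I$ and of $C$, viewed as vectors. Then $p^\star(t,\xi)\le1$ for $\xi\in\mathcal R$ and $t>0$. For any gain, put
\[
T(t,s)=\int_s^t\!\Phi(t,\tau)\Lambda\,d\tau,\quad Q(t,s)=\int_s^t\!\Phi(t,\tau)L(\tau)\,d\tau .
\]
Integrating $\partial_\tau\Phi(t,\tau)=\Phi(t,\tau)(\Lambda+LC)$ gives
\begin{equation}\label{eq:id}
\Phi(t,s)+T(t,s)+Q(t,s)C=I .
\end{equation}

\subsection{A well-conditioned example}
\begin{prop}\label{prop:sqrt}
Let $\Lambda=I$ and let $C$ be orthogonal with $|C_{ij}|\le\sqrt{2/n}$, for instance the discrete cosine matrix. Then $m=2n$, $\kappa=1$, and $\max_{\xi\in\mathcal R}p_L(t,\xi)\ge\sqrt{n/8}$ for every gain and every $t>0$.
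\end{prop}
\begin{proof}
Here $F_0$ is a multiple of $I$, so $\kappa=1$. With $Q=Q(t,0)$, \eqref{eq:pL} and \eqref{eq:id} give
\[
p_L(t,\xi)\ge\|(I-QC)^\top\xi\|_1+\|Q^\top\xi\|_1 .
\]
Expanding the traces entrywise, we obtain
\begin{align*}
n&=\tr(QC)+\tr\big(C^\top C(I-QC)\big)\\
&\le\sqrt{2/n}\sum_i\big(p_L(t,e_i)+p_L(t,C^\top e_i)\big).\qedhere
\end{align*}
\end{proof}

\subsection{A stiff example}
\begin{thm}\label{thm:lower}
There is $c>0$ such that, for every large $n$, some system \eqref{eq:lags} with at most $n$ outputs has the following property. For every gain, constant or not, there are infinitely many integers $t$ with
\[
\max_{\xi\in\mathcal R}p_L(t,\xi)\ge c\,n^{2/3}/\ln n .
\]
\end{thm}
In the example, the observer is forced to spend one state on each time scale. Its corrections then have rank one, and corrections at different scales cannot cancel. The next lemma reduces the question to linear algebra. Let $D_l$ be the projection onto the first $l$ coordinates.

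\begin{lem}\label{lem:scales}
Fix $C$ and $\gamma$. Suppose that for every $\Lambda$ some gain satisfies $p_L(t,\xi)\le\gamma$ for all $\xi\in\mathcal R$ and all large integers $t$. Then there are matrices $Q_0=0,Q_1,\dots,Q_n$ such that
\[
R_l=(I-Q_lC)(I-D_l),\qquad T_l=(I-Q_lC)D_l
\]
satisfy
\begin{gather}
R_l^2=R_lR_{l-1}=R_{l-1}R_l=R_l,\qquad1\le l\le n,\label{eq:idem}\\
\sum_{l=1}^n\|(T_l-T_{l-1})^\top\xi\|_1\le\gamma,\qquad\xi\in\mathcal R.\label{eq:cost}
\end{gather}
\end{lem}
\begin{proof}
Consider any such gain. For large integers $t$ and all $s\le t$, \eqref{eq:pL} and \eqref{eq:id} bound $\Phi(t,s)$, $T(t,s)$, $Q(t,s)$ and $\int_0^t\|\Phi(t,\tau)L(\tau)\|d\tau$ by a constant $M$ that depends only on $n,C,\gamma$. Fix $\varepsilon\in(0,1)$. We write $\approx$ for equality up to $O(\varepsilon)$, with constants that depend only on $n,C,\gamma$.

We construct integers $1=W_0\le W_1\le\dots\le W_n$, independent of the gain, and set $a_l=\varepsilon/W_{l-1}$. They will have the following property. Every late enough time window of length $W_l$ contains a chain of integers $t=s_0>\dots>s_l$, with $t-s_j\le W_j$, such that the matrices $R_j=\Phi(t,s_j)$ satisfy \eqref{eq:idem} up to $O(\varepsilon)$ and $R_je_j\approx0$ for $1\le j\le l$. The case $l=0$ is trivial, with $R_0=I$.

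For the step from $l-1$ to $l$, take many windows of length $W_{l-1}$, separated by gaps of length $a_l^{-1}\ln(1/\varepsilon)$ and numbered backward in time. Window $i$ contains a chain with largest element $t^i$ and smallest element $s^i$. Partition the matrices of norm at most $M$ into finitely many cells of diameter at most $\varepsilon$. By the pigeonhole principle and Ramsey's theorem, we can retain, and renumber, at least $3+1/\varepsilon$ windows for which
\[
\Phi(t^i,s^i)\approx R,\qquad\Phi(t^i,t^{j})\approx E\quad(i<j)
\]
with fixed $R$ and $E$. The number of windows needed depends only on $n,M,\varepsilon$, and this determines $W_l$.

By induction $R^2\approx R$, and three windows give $E^2\approx E$. Since $E\approx R\,\Phi(s^1,t^2)$, we also have $RE\approx E$. Keep the chain of window $1$, so that $t=t^1$ and $R_{l-1}\approx R$. For each $i\ge2$, the matrix $\Phi(t,s^i)\approx ER$ satisfies \eqref{eq:idem} approximately in the role of $R_l$.

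Choose $i\ge2$ with $\int_{s^i}^{s^{i-1}}\|\Phi(t,\tau)L\|d\tau\le M\varepsilon$, and put $s_l=s^i$. Variation of constants gives
\begin{multline*}
\Phi(t,s^i)e_l=e^{-a_l(s^{i-1}-s^i)}\Phi(t,s^{i-1})e_l\\
-\int_{s^i}^{s^{i-1}}e^{-a_l(\tau-s^i)}\Phi(t,\tau)LCe_l\,d\tau\approx0 .
\end{multline*}
This completes the induction.

In a chain with $l=n$, we also have $T(t,s_j)e_i\approx0$ for $i>j$, because $a_iW_j\le\varepsilon$. Let $\varepsilon\to0$ along a sequence for which $\Phi(t,s_j)$, $T(t,s_j)$, $Q(t,s_j)$ converge, to $R_j$, $T_j$, $Q_j$. Then \eqref{eq:idem} holds, and with $R_je_j=0$ it implies $R_jD_j=0$. Also $T_j=T_jD_j$. So \eqref{eq:id} gives the stated form of $R_j$ and $T_j$. Finally, \eqref{eq:cost} follows from \eqref{eq:pL}, because the intervals $(s_j,s_{j-1})$ are disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\begin{gather*}
d=\lfloor n^{2/3}\rfloor,\quad r=2\lceil\log_2n\rceil,\quad h=\lfloor n/r\rfloor,\\
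\vartheta=\sqrt{6d\ln n},\qquad\gamma=h/(20\sqrt d)-1 .
\end{gather*}
Then $\gamma$ is of order $n^{2/3}/\ln n$. By Lemma~\ref{lem:scales}, it suffices to find $C\in\Re^{d\times n}$ for which \eqref{eq:idem}--\eqref{eq:cost} are impossible.

\textit{The sensors:} Split $1,\dots,rh$ into $r$ consecutive blocks of length $h$. For large $n$ there are $u_1,\dots,u_n\in\{-1,1\}^d$ such that
\begin{equation}\label{eq:rand}
|u_i^\top u_j|\le\vartheta\ \ (i\ne j),\qquad\sum_{l\in\mathcal B}|u_l^\top\varphi|\ge\frac h2\|\varphi\|
\end{equation}
for every block $\mathcal B$ and every $\varphi\in\Re^d$. Indeed, take independent random signs. By Hoeffding's inequality, the first property fails with probability at most $1/n$. For unit $\varphi$, Khintchine's inequality gives $\mathbb E|u_l^\top\varphi|\ge1/\sqrt3$. By symmetrization and contraction \cite{LT}, the largest deviation of a block average from its mean, over unit $\varphi$, has expectation at most $4\sqrt{d/h}$. By Markov's inequality, the second property fails with probability $O(r\sqrt{d/h})$, which tends to zero.

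Let $C$ have columns $c_l=\omega_lu_l$, where $\omega_l=2^{\lceil l/h\rceil}$. For $l>h$, the block preceding that of $l$ gives
\begin{equation}\label{eq:past}
\|D_{l-1}C^\top\varphi\|_1\ge\frac{h}{4\sqrt d}\,\|c_l\|\,\|\varphi\| .
\end{equation}
For $l\le\ell:=(r-1)h$, the last block shows that $C(I-D_l)$ has full row rank.

Suppose that \eqref{eq:idem}--\eqref{eq:cost} hold, and put $M_l=I_d-CQ_l$. The rows of $Q_jCD_j=D_j-T_j$ and of $M_jCD_j=CT_j$ have $1$-norm at most $\gamma+1$. So \eqref{eq:past} shows that, for $l>h$ and $j\in\{l-1,l\}$,
\begin{equation}\label{eq:rows}
\text{each row of $Q_j$ and $M_j$ has norm at most }\tfrac1{5\|c_l\|}.
\end{equation}

\textit{The corrections have rank one:} By \eqref{eq:idem}, $E_l=R_{l-1}-R_l$ is a projection. For $l>h$, the vector
\[
z_l=E_le_l=e_l-Q_{l-1}c_l
\]
has $l$-th entry at least $4/5$ by \eqref{eq:rows}, so $E_l\ne0$. On the other hand, $R_n=0$ and $R_hD_h=0$ give
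\[
\sum_{l>h}\tr E_l=\tr R_h\le n-h .
\]
Hence each $E_l$ with $l>h$ has rank one. For $l\ge h$, the projection $R_l$ thus has rank $n-l$, and its kernel is the range of $D_l$.

We draw three consequences. First, $z_l$ is supported on $\{1,\dots,l\}$, since $R_lE_l=0$. Second, $(I-D_h)R_h=I-D_h$ gives $(I-D_h)Q_hC(I-D_h)=0$, so $Q_h=D_hQ_h$. Third, $E_l(I-D_l)=(Q_l-Q_{l-1})C(I-D_l)$ gives
\begin{equation}\label{eq:rank1}
Q_l-Q_{l-1}=z_lb_l^\top,\qquad h<l\le\ell,
\end{equation}
for some $b_l\in\Re^d$. Multiply \eqref{eq:rank1} by $c_l$ and read the $l$-th entry. By \eqref{eq:rows}, $|b_l^\top c_l|\le\frac25/\frac45=\frac12$.

\textit{The corrections are large in total:} Let $Z_l=CD_hQ_l$. Since $D_hz_l=-D_hQ_{l-1}c_l$, \eqref{eq:rank1} gives
\[
Z_l=Z_{l-1}(I-c_lb_l^\top),\qquad h<l\le\ell .
\]
We have $Z_h=I-M_h$ with $\|M_h\|\le1/2$ by \eqref{eq:rows}, so $|\det Z_h|\ge2^{-d}$. Applying \eqref{eq:rows} with $l=\ell+1$ gives
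\[
\|Z_\ell\|\le\sum_{i\le h}\frac{\|c_i\|}{5\|c_{\ell+1}\|}\le h\,2^{-r-1}\le2^{-r/2-1}.
\]
Comparing determinants, $\prod_{h<l\le\ell}(1-b_l^\top c_l)\le2^{-rd/2}$. Since $1-x\ge2^{-2|x|}$ for $|x|\le1/2$,
\begin{equation}\label{eq:learn}
\sum_{h<l\le\ell}\|b_l\|\,\|c_l\|\ge rd/4 .
\end{equation}

\textit{Each correction is spread out:} The entries of $Cz_l=M_{l-1}c_l$ are at most $1/5$ in modulus. By \eqref{eq:rand} and the support of $z_l$,
\[
d/5\ge u_l^\top Cz_l\ge\omega_l\big(4d/5-\vartheta\|z_l\|_1\big).
\]
Hence $\|z_l\|_1\ge d/(2\vartheta)$.

\textit{The contradiction:} By \eqref{eq:rank1},
\[
(T_l-T_{l-1})D_{l-1}=-z_lb_l^\top CD_{l-1}.
\]
Sum \eqref{eq:cost} over $\xi=e_1,\dots,e_n$ and use \eqref{eq:past} and \eqref{eq:learn}:
\[
n\gamma\ge\sum_{h<l\le\ell}\|z_l\|_1\|D_{l-1}C^\top b_l\|_1\ge\frac d{2\vartheta}\cdot\frac h{4\sqrt d}\cdot\frac{rd}4 .
\]
As $rh\ge n/2$, this gives $\gamma\ge d/(64\sqrt{6\ln n})$. For large $n$, this contradicts $\gamma=O(d/\ln n)$.
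\end{proof}

\begin{rem}
Both lower bounds concern the states together with the measured combinations $Cx$. For LTV systems they hold for the coordinates alone. After each unit of time, insert a pause in which $B=0$, $C=0$, and $A(t)$ carries $x$ to $\Theta x$ and back. Here $\det\Theta>0$ and the rows of $\Theta$ include, up to sign, those of the original $C$. During a pause, a gain leaves $\Phi$ unchanged and can only increase $p_L$. Each element of $\mathcal R$ appears as a coordinate at the start or in the middle of the pause.
\end{rem}

\section{Conclusion}\label{sec:con}
With the exact radius of \cite{BA}, one Luenberger observer comes within a factor $4\min\{n,\sqrt{n\ln(k+1)}\}$ of the best worst-case interval at the $k$-th prescribed instant. A constant gain gives a similar guarantee in steady state for controllable and detectable LTI systems. The order $\sqrt n$ cannot be improved, and separated time scales can force a loss of order $n^{2/3}/\ln n$. Two questions remain. One is the exact exponent, between $2/3$ and $1$, of the best bound that depends on $n$ alone. The other is whether a gain with our guarantee in all directions can be computed efficiently, since the proofs select it by a fixed-point argument.

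\end{document}
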